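\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[section]

\newcommand{\opt}{\textsc{opt}}
\newcommand{\w}{\omega}
\DeclareMathOperator{\val}{val}

\title{The Present-Biased Traveling Salesman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{present-biased} agent discounts all future costs by a factor $\beta\in(0,1)$, and makes a new plan after every action. Fomin, Fraigniaud, and Golovach (2021) studied such agents solving optimization problems, and asked how they perform on the traveling salesman problem (TSP) and on metric TSP. We answer both questions, for an agent that builds a tour by irrevocably selecting edges in an order of its choice. On $n$ cities, for every fixed $\beta$, the worst-case ratio between the agent's cost and the optimum lies between $n^{1/\beta-1-o(1)}$ and $n^{1/\beta-1}$. The same holds for the assignment problem. For metric TSP the worst-case ratio is $\Theta(1+(1-\beta)\log n)$, with absolute constants, and the lower bound already holds for cities on the boundary of a rectangle. Thus every fixed bias, however slight, is asymptotically as harmful as being greedy.

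The exponent $1/\beta-1$ comes from a general law. For every precedence order on $n$ irrevocable steps, we determine exactly the worst-case ratio over all tasks with that order. For fixed $\beta$, it is $\Theta(n^{1/\beta-1})$ when there are no constraints, $\exp(\Theta(n^{1-1/h}))$ for the worst orders of fixed height $h\geq 2$, and the known $\beta^{-(n-1)}$ for a chain. All our bounds hold however the agent breaks ties.
\end{abstract}

\section{Introduction}

People tend to give more weight to an effort required today than to the same effort required tomorrow. This tendency is known as \emph{present bias}. In the model of Akerlof~\cite{Akerlof}, an agent perceives the cost of its next action correctly, and multiplies all later costs by a constant $\beta<1$. Kleinberg and Oren~\cite{KO} placed such an agent in a weighted task graph, and showed that its \emph{cost ratio}, the cost it pays divided by the optimal cost, can be exponential in the number of steps.

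Fomin, Fraigniaud, and Golovach~\cite{FFG} shifted the attention from abstract graphs to the optimization problem that the agent is solving. Their agent computes a solution of minimum biased cost, performs the easiest action of this solution, and plans again. They proved that the cost ratio is then at most the number of steps. Their analysis assumes that every superset of a feasible solution is feasible, as in covering and hitting problems. Under this assumption, a bad action wastes effort but never makes the remaining work more expensive.

Many tasks are not so forgiving. Consider a carrier who needs a round trip through $n$ cities, and who signs a binding contract for one leg each day. Every morning the carrier selects a tour containing the legs already signed, together with a leg of this tour to sign today. It minimizes the price of that leg plus $\beta$ times the price of the other unsigned legs. This is the agent of~\cite{FFG} applied to the traveling salesman problem. Its actions are \emph{irrevocable}: a cheap leg signed today may force expensive legs later. For $\beta=1$ the carrier finds an optimal tour, and for $\beta=0$ it runs the classical greedy heuristic. TSP and metric TSP are the first two problems proposed for further study in~\cite{FFG}.

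\begin{question}\label{q:tsp}
What is the cost ratio of a present-biased agent for TSP, and for metric TSP?
\end{question}

The carrier differs in two ways from the agents considered before. Unlike an agent solving a covering problem, it can harm its own future. Unlike the agent in the exponential examples of~\cite{KO}, it may perform the steps of a plan in any order. This raises a more general question.

\begin{question}\label{q:order}
When actions are irrevocable, how does the cost ratio depend on the freedom to reorder them?
\end{question}

\subsection{Our Results}

We consider minimization tasks in which every solution consists of $n$ irrevocable actions, and agents with $0<\beta<1$ that minimize their biased cost exactly. Table~\ref{tab} summarizes the results.

\paragraph{Freedom to reorder.}
We answer Question~\ref{q:order} by a formula for the worst-case cost ratio under any given precedence order (Theorem~\ref{thm:order}). Without precedence constraints, the worst case is
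\[
\prod_{r=2}^{n}\Big(1+\frac{1/\beta-1}{r}\Big)=\Theta(n^{1/\beta-1}).
\]
So the freedom to reorder turns an exponential loss into a polynomial one. This protection is fragile: two levels of precedence already allow a ratio of $\exp(\Theta(\sqrt n))$.

\paragraph{TSP and assignment.}
Our main theorem states that TSP attains the exponent $1/\beta-1$ (Theorem~\ref{thm:tsp}). Up to a factor $n^{o(1)}$, no $n$-step task without precedence constraints is worse. The same is true of the assignment problem, that is, minimum-weight bipartite perfect matching, although it is solvable in polynomial time. In an abstract task one can simply list the plans that the agent should follow. In a graph, the edges of these plans combine into many other plans, and most of the proof is devoted to keeping the agent away from them.

\paragraph{Metric problems.}
The triangle inequality reduces the worst-case ratio for TSP to $\Theta(1+(1-\beta)\log n)$ (Theorem~\ref{thm:metric}). In particular, there is no threshold below which the bias is harmless. The lower bound uses cities on the boundary of a rectangle, where the optimal tour simply follows the boundary. For perfect matching, in contrast, the ratio remains polynomial under the triangle inequality, even on a line (Theorem~\ref{thm:matching}).

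\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
task & worst-case cost ratio & \\ \hline
$n$ steps in a prescribed order & $\beta^{-(n-1)}$ & known, see \cite{KO,Tang,HS}\\
$n$ steps, precedence of height $h\geq2$ & $\exp(\Theta(n^{1-1/h}))$ & Corollary~\ref{cor:height}\\
$n$ steps in any order & $\Theta(n^{1/\beta-1})$ & Corollary~\ref{cor:free}\\
TSP, assignment & $n^{1/\beta-1-o(1)}$ & Theorem~\ref{thm:tsp}\\
metric perfect matching & between $(n/2)^{\delta/5}$ and $3n^{\delta}$ & Theorem~\ref{thm:matching}\\
metric TSP, planar Euclidean TSP & $\Theta(1+(1-\beta)\log n)$ & Theorem~\ref{thm:metric}
\end{tabular}
\caption{\sl Cost ratios with irrevocable actions, where $\delta=(1-\beta)/(1+\beta)$. The last two rows hold uniformly in $\beta$. In the other rows, $\beta$ and $h$ are fixed.}
\label{tab}
\end{table}

\subsection{Related Work}

The decision rule that we study is the minimization scenario of~\cite{FFG}. The bounds proved there for $\beta<1$ rely on closure under supersets, so they do not apply to tours or perfect matchings. In the graph model, the exponential worst case and the graphs causing it were analyzed by Kleinberg and Oren~\cite{KO} and by Tang et al.~\cite{Tang}. The lower bound in Theorem~\ref{thm:order} adapts the example of~\cite{KO} by spreading the postponed cost over all available actions. Several ways of escaping the exponential ratio are known. They include awareness of one's own bias~\cite{KOR}, suitable random variation of the bias~\cite{GILP}, competition~\cite{SKM}, and cutting actions into chunks~\cite{HS}. Recent work studies the complexity of guiding the agent by modifying the graph~\cite{BDFGI,BDIS}. We are not aware of earlier bounds for present-biased agents on TSP, or of bounds in terms of a precedence order.

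The limit case $\beta=0$ is classical. For metric TSP, Frieze~\cite{Frieze} showed that the ratio of the greedy heuristic is $O(\log n)$ and $\Omega(\log n/\log\log n)$. Brecklinghaus and Hougardy~\cite{BH} closed the gap, using a ternary recursion on a grid with two rows. Our metric instances share these two features. However, on their grids an optimal tour uses only shortest edges, so an agent with any $\beta>0$ finds one. We need every mistake to look profitable to an agent that computes its full consequences and discounts them only slightly. Our construction also builds on the Cantor-like instances with which Reingold and Tarjan~\cite{RT} showed that greedy metric matching has ratio $\Theta(n^{\log_2(3/2)})$. The other borrowed tools are dual potentials for matchings, pyramidal tours~\cite{GLS}, and a Christofides-type argument known from postman problems~\cite{Fred}.

\section{Procrastination with irrevocable actions}\label{sec:model}

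In this section we define the model and answer Question~\ref{q:order}. Throughout the paper,
\[
0<\beta<1,\qquad \gamma=\frac1\beta-1,\qquad [k]=\{1,\dots,k\}.
\]

\subsection{Model and Definitions}

An \emph{$n$-step task} consists of a finite set of \emph{actions} with positive weights $\w$, and a nonempty family of \emph{feasible solutions}, each of which is a set of $n$ actions. We write $\w(S)=\sum_{x\in S}\w(x)$, and $\opt$ for the minimum weight of a feasible solution. In TSP the actions are the edges of an undirected complete graph on $n\geq3$ cities, and the feasible solutions are the Hamiltonian cycles.

\paragraph{The agent.}
Let $X$ be the set of actions performed so far, initially empty. A \emph{plan} is a set $S\setminus X$, where $S$ is a feasible solution containing $X$. An \emph{option} is a pair $(P,x)$, where $P$ is a plan and $x\in P$. The agent chooses an option minimizing $\w(x)+\beta\,\w(P\setminus\{x\})$, adds $x$ to $X$, and repeats until $|X|=n$. Dividing by $\beta$, we see that the agent minimizes the \emph{value}
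\[
\val(P,x)=\w(P)+\gamma\,\w(x).
\]
In a best option, $x$ is a lightest action of $P$, so this is the rule of~\cite{FFG}.

A \emph{run} is a sequence of actions that the agent can produce under some tie-breaking. Its \emph{cost ratio} is its total weight divided by $\opt$. Our upper bounds hold for every run, and our lower bounds hold for every run on the constructed instance. The \emph{worst-case} ratio of a class of tasks is the supremum over the class.

\paragraph{Precedence constraints.}
Let $Q$ be a partial order on $n$ \emph{jobs}. In a task \emph{with precedence order $Q$}, each action belongs to one job, and each feasible solution has exactly one action of each job. An unfinished job is \emph{available} if all its predecessors are finished, and an option $(P,x)$ is allowed only if the job of $x$ is available. Tasks have no precedence constraints unless stated otherwise; all actions of a plan are then available.

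\subsection{Worst-Case Cost Ratio}

Consider a run $x_1,\dots,x_n$. Let $R_i$ be the minimum weight of a plan just before step $i$, so that $R_1=\opt$ and $R_{n+1}=0$. At that moment all plans have the same number $a_i$ of available actions. Without precedence constraints, $a_i=n-i+1$.

\begin{lemma}\label{lem:step}
For every $i\in[n]$,
\begin{equation}\label{eq:step}
(1+\gamma)\,\w(x_i)+R_{i+1}\leq (1+\gamma/a_i)\,R_i .
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\w(x_i)\leq \beta\,\opt+(1-\beta)\sum_{i=1}^n\frac{R_i}{a_i}.
\end{equation}
\end{lemma}

\begin{proof}
If the agent chooses $(P,x_i)$, then $P\setminus\{x_i\}$ is a plan at the next step. Hence the left side of~\eqref{eq:step} is at most $\val(P,x_i)$. A cheapest plan together with its lightest available action has value at most $R_i+\gamma R_i/a_i$. This proves~\eqref{eq:step}. Summing over $i$ and multiplying by $\beta$ gives~\eqref{eq:sum}.
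\end{proof}

\begin{theorem}\label{thm:order}
For every partial order $Q$ on $n$ jobs, the worst-case cost ratio of the tasks with precedence order $Q$ equals
\[
\max\ \prod_{i=1}^{n-1}\Big(1+\frac{\gamma}{a_i}\Big).
\]
The maximum is over the linear extensions of $Q$, and $a_i$ is the number of jobs available once the first $i-1$ jobs of the extension are finished.
\end{theorem}

\begin{proof}
Every run follows a linear extension. Let $C_i=\w(x_1)+\dots+\w(x_{i-1})+R_i$. Then $C_1=\opt$, and $C_{i+1}\leq(1+\gamma/a_i)C_i$ by~\eqref{eq:step}. The last step is optimal, so the run costs $C_n$. This proves the upper bound.

For the lower bound, number the jobs $1,\dots,n$ along a linear extension. Let $A_i$ be the set of jobs available after the jobs $1,\dots,i-1$. Fix $\theta\in(0,\gamma)$ and a small $\varepsilon>0$, and put $g_1=1$ and $g_{i+1}=(1+\theta/a_i)g_i$. Each job $i<n$ gets an action $x_i$ of weight $\varepsilon$. For each $i\in[n]$, let $Y_i$ consist of one new action for each of the jobs $i,\dots,n$. This action has weight $g_i/a_i$ if its job is in $A_i$, and weight $\varepsilon$ otherwise. The feasible solutions are the sets $S_i=\{x_1,\dots,x_{i-1}\}\cup Y_i$.

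Suppose that $i<n$ and that the agent has performed $x_1,\dots,x_{i-1}$. Its plans come from $S_i,\dots,S_n$. Performing $x_i$ with the plan from $S_{i+1}$ has value $g_{i+1}+O(\varepsilon)$. Every other option with this plan has value at least $(1+\gamma/a_{i+1})g_{i+1}$, because $A_i\setminus\{i\}\subseteq A_{i+1}$. The options from $S_i$ have value at least $(1+\gamma/a_i)g_i>g_{i+1}$. Those from $S_j$ with $j>i+1$ have value at least $g_j>g_{i+1}$. So for small $\varepsilon$ the agent performs $x_i$. It ends with $S_n$ and pays at least $g_n$, while $\opt\leq1+n\varepsilon$. Let $\varepsilon\to0$ and then $\theta\to\gamma$.
\end{proof}

The upper bound uses only the numbers $a_i$, and not the partition of the actions into jobs. Taking an antichain for the lower bound, we obtain the following.

\begin{corollary}\label{cor:free}
The worst-case cost ratio of $n$-step tasks without precedence constraints is $\prod_{r=2}^n(1+\gamma/r)$. This is at most $n^{\gamma}$, and it is $\Theta(n^\gamma)$ for fixed $\beta$.
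\end{corollary}

The \emph{height} of a partial order is the maximum number of jobs in a chain.

\begin{corollary}\label{cor:height}
For fixed $\beta$ and fixed $h\geq2$, the worst-case cost ratio over all precedence orders with at most $n$ jobs and height at most $h$ is $\exp(\Theta(n^{1-1/h}))$.
\end{corollary}

\begin{proof}
Let the depth of a job be the size of a longest chain ending in it. Before each step, record the vector that counts the available jobs of depths $1,\dots,h$. Finishing a job releases only jobs of larger depth, so these vectors decrease lexicographically, and are distinct. At most $(a+1)^{h-1}$ of them have coordinate sum $a$. With $k=\lceil n^{1/h}\rceil$, we get
\[
\sum_i\frac1{a_i}\leq \frac nk+\sum_{a=1}^k\frac{(a+1)^{h-1}}{a}=O(n^{1-1/h}),
\]
and the upper bound follows from Theorem~\ref{thm:order}.

For the lower bound, let $k=\lfloor(n/h)^{1/h}\rfloor$. Take $k$ complete $k$-ary trees with $h$ levels, in which parents precede children. They have between $k^h$ and $n$ jobs in total. In depth-first order, at most $hk$ jobs are available at any time. The ratio is therefore at least $(1+\gamma/(hk))^{k^h-1}=\exp(\Omega(n^{1-1/h}))$.
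\end{proof}

\section{Traveling salesman and assignment problems}\label{sec:tsp}

\begin{theorem}\label{thm:tsp}
For every fixed $\beta\in(0,1)$, the worst-case cost ratio of TSP on at most $n$ cities is at most $n^{1/\beta-1}$ and at least $n^{1/\beta-1-o(1)}$. The same bounds hold for the assignment problem with at most $n$ vertices on each side.
\end{theorem}

The upper bounds follow from Corollary~\ref{cor:free}. For the lower bound we want~\eqref{eq:step} to be nearly tight, so the edges of the current plan should have nearly equal weights. Our basic move replaces $D$ edges of weight $t$ by an almost free edge, the \emph{bait}, and $D-1$ edges of weight $t(D+\theta)/(D-1)$. The agent is attracted by this move when $\theta<\gamma$. If the move is repeated with large $D$, the weight of the plan grows by about $\lambda^\theta$ while its size shrinks by a factor $\lambda$.

The difficulty is that discarded edges and later baits are attractive too. We control them by making successive moves along different coordinates of a box. A box with $q$ coordinates has $D^q$ points, but shrinks the plan by a factor of only $(D/(D-1))^q$. We therefore compose boxes recursively, in such a way that this overhead is paid only once.

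\subsection{Linked Instances and Potentials}

\begin{lemma}\label{lem:forced}
Let $Z$ be a set of actions contained in every feasible solution of a task. Deleting the actions of $Z$ from a run gives a run of the task whose feasible solutions are the sets $S\setminus Z$.
\end{lemma}

\begin{proof}
At any moment, the options $(P,x)$ with $x\notin Z$ correspond to the options $(P\setminus Z,x)$ of the smaller task. All their values are shifted by the same amount, namely the weight of the unperformed part of $Z$.
\end{proof}

A \emph{linked instance} is an edge-weighted graph $H$ together with a partition $L$ of its vertices into pairs, called \emph{links}. Links are not edges of $H$, but may be parallel to edges. The feasible solutions are the perfect matchings $M$ of $H$ for which $M\cup L$ is a single cycle.

A linked instance with $2N$ vertices yields a TSP instance with $3N$ cities. For each link, add a new city joined to both its ends by edges of weight~$1$. Give all missing edges a weight so large that the agent never chooses a plan containing one. The remaining tours are the feasible solutions together with the $2N$ new edges. By Lemma~\ref{lem:forced}, every run on the TSP instance contains a run on the linked instance.

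A \emph{potential} is a function $y\colon V(H)\to\mathbb R$. For an edge $e=uv$, write $y(e)=y(u)+y(v)$. The \emph{slack} of $e$ is $\w(e)-y(e)$, and its \emph{score} is its slack plus $\gamma\,\w(e)$. An edge is \emph{live} if none of its ends is covered by an edge that the agent has selected.

\begin{lemma}\label{lem:cert}
Suppose that all live edges have nonnegative slack, and that a live edge $x$ has a smaller score than every other live edge. If some plan consists of $x$ and edges of slack zero, then the agent selects $x$.
\end{lemma}

\begin{proof}
Let $Y$ be the total potential of the uncovered vertices. The weight of a plan is $Y$ plus the total slack of its edges. So every option $(P,e)$ has value at least $Y$ plus the score of $e$. For $x$ and the given plan, equality holds.
\end{proof}

\subsection{Amplifying the Cost}

Fix $\theta\in(0,\gamma)$ and an odd integer $D\geq3$. Put $\eta=\min\{1,\theta/(2D)\}$, and choose an integer $b$ with
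\begin{equation}\label{eq:b}
2^b\geq 8D(2+\gamma)/\eta .
\end{equation}
Then fix an integer $q\geq1$, and put
\[
p=q+b,\qquad m=(D-1)^q,\qquad \Lambda=2^b\Big(\frac D{D-1}\Big)^q,\qquad A=\frac{17m}{\eta}.
\]
There will be $p$ phases. Let $D_s=D$ for $s\leq q$, and $D_s=2$ for $q<s\leq p$. Define weights $t_s$ and \emph{prices} $\pi_s$ by
\[
t_0=1,\qquad \pi_s=\theta\,t_{\min\{s,q\}-1},\qquad (D_s-1)\,t_s=D_s\,t_{s-1}+\pi_s\quad(s\in[p]).
\]
The weights increase, the prices do not decrease, and
\begin{equation}\label{eq:T}
T:=t_p\geq 2^b\Big(\frac{D+\theta}{D-1}\Big)^q .
\end{equation}
The first $q$ phases produce the loss. The last $b$ phases separate one level of the recursion from the next.

Call a linked instance \emph{$W$-good} if it has a feasible solution $M$ and a potential $y$ such that
\begin{itemize}
\item every edge of $M$ has weight $1$ and slack $0$;
\item every other edge has slack at least $\eta$;
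\item $|y(v)|\leq W$ for every vertex $v$, and $|M|\leq AW$.
\end{itemize}

\begin{lemma}\label{lem:amp}
Let $W\geq D+1$ and $G=2(1+\theta)\Lambda$. If there is a $W$-good instance on which every run costs at least $C$, then there is a $GW$-good instance on which every run costs at least $TC$.
\end{lemma}

\begin{proof}
Let $(H^*,\w^*,L^*)$ be the given instance, with solution $M^*$ and potential $y^*$. Traverse the cycle $M^*\cup L^*$ once, starting with a link. This orders the edges of $M^*$, and gives each of them a tail and a head. Partition $M^*$ into nonempty \emph{groups} of at most $m$ edges, so that the potentials of the tails within a group differ by at most $\eta/8$. The interval $[-W,W]$ is covered by at most $17W/\eta$ intervals of length $\eta/8$. Hence this can be done with at most
\begin{equation}\label{eq:groups}
|M^*|/m+17W/\eta\leq 2AW/m
\end{equation}
groups. We build one gadget for each group.

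\paragraph{Edges.}
Let $B=[D_1]\times\dots\times[D_p]$. For $0\leq s\leq p$, let
\[
B_s=\{z\in B: z_i<D_i\text{ for all }i\leq s\},\qquad f_s=\mathbf e_1+\dots+\mathbf e_s,
\]
where $\mathbf e_i$ is the $i$-th unit vector. Note that $|B|=\Lambda m$ and $|B_p|=m$. A gadget has two vertices for each $z\in B$, a \emph{row} $r_z$ and a \emph{column} $c_z$. Its edges of \emph{level $s$} are
\[
r_z\,c_{z+f_s}\quad(z\in B_s),\qquad\text{of weight }t_s .
\]
A \emph{block of phase} $s\in[p]$ is a set of $D_s$ points $z^1,\dots,z^{D_s}\in B_{s-1}$ that differ only in coordinate $s$, numbered by that coordinate. Write $r^j=r_{z^j}$ and $c^j=c_{z^j+f_{s-1}}$. The block has the edges $r^jc^j$ of level $s-1$, and the edges $r^jc^{j+1}$, $j<D_s$, of level $s$. We add the edge $r^{D_s}c^1$, which is the \emph{bait} of the block. To \emph{flip} the block is to replace its edges of level $s-1$ by its edges of level $s$ and its bait.

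Order the edges of level $p$ lexicographically by $z$. Identify the $j$-th edge of the group with the $j$-th edge of level $p$, the tail being the row. The remaining edges of level $p$ are \emph{dummies}. Now every vertex of $H^*$ lies in a gadget. We add every edge $e$ of $H^*$ outside $M^*$ with weight $T\w^*(e)$, and call these edges \emph{inherited}. Let $M$ be the perfect matching formed by the edges of level $0$ of all gadgets.

\paragraph{Links.}
Write $z=(w,u)$ with $w\in[D]^q$ and $u\in[2]^b$. The vertices of a gadget with the same $w$ form a \emph{unit}. We join the level-$0$ edges of a unit into a path, recursively. A path of rank $0$ is an edge $r_zc_z$, starting at its row. For $i\in[b]$, a path of rank $i$ is formed from two paths of rank $i-1$ that differ only in coordinate $q+i$. It follows the one with $z_{q+i}=1$, then a new link, and then the other one backwards. With $K=2^b$, the resulting path of rank $b$ reads
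\[
r_{(w,u_1)}\,c_{(w,u_1)}\,c_{(w,u_2)}\,r_{(w,u_2)}\,r_{(w,u_3)}\,c_{(w,u_3)}\cdots c_{(w,u_K)}\,r_{(w,u_K)},
\]
where the ordering $u_1,\dots,u_K$ of $[2]^b$ does not depend on $w$. Its first and last vertices are the \emph{entrance} and the \emph{exit} of the unit.

Arrange the units of all gadgets in one sequence. We require that the units of each gadget appear in lexicographic order, and that the units containing the tails of $M^*$ appear in the order of $M^*$. These requirements are compatible, by the way the edges were identified. Link the exit of each unit to the entrance of the next one, cyclically. Then $M$ is feasible.

\paragraph{Schedule.}
We order all blocks, phase by phase. A block of phase $s\leq q$ has the form $\{(w^1,u),\dots,(w^D,u)\}$. The $K$ blocks of a gadget that share $w^1,\dots,w^D$ are placed consecutively, in the order $u_1,\dots,u_K$. Otherwise the order within a phase is arbitrary. The baits get weights that increase strictly along this schedule, and that all lie in the interval $\big(0,\frac{\gamma-\theta}{1+\gamma}\big)$. This completes the construction.

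\begin{claim}\label{cl:ham}
Starting from $M$ and flipping the blocks in the order of the schedule produces only feasible solutions. The last one consists of all baits and all edges of level $p$. Its cycle traverses the edges of $M^*$ in their original order and direction.
\end{claim}

During the first $q$ phases, the current matching joins $r_{(w,u_j)}$ to $c_{(\sigma_j(w),u_j)}$, for some permutations $\sigma_1,\dots,\sigma_K$ of $[D]^q$ depending on the gadget. The matching and the links inside the units split each gadget into paths. The path that starts at the entrance of $w$ ends at the exit of $\rho(w)$, where
\[
\rho=(\sigma_K^{-1}\sigma_{K-1})\cdots(\sigma_4^{-1}\sigma_3)(\sigma_2^{-1}\sigma_1).
\]
Consider the $K$ consecutive blocks sharing $w^1,\dots,w^D$, and let $\tau$ be the cyclic permutation $w^i\mapsto w^{i+1}$, with indices modulo $D$. By induction, before these flips the permutations $\sigma_j$ agree within every gadget. The $j$-th flip replaces $\sigma_j$ by $\sigma_j\tau$, so they agree again after $K$ flips. After an even number of these flips, $\rho$ is the identity, and we have a single cycle. After an odd number, $\rho=\tau$. The walk from the entrance of $w^i$ then reaches the exit of $w^{i+1}$, and continues through the intermediate units to the entrance of $w^{i+2}$. Since $D$ is odd, we again have a single cycle.

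After phase $q$, each path starting at the entrance of some $w\in[D-1]^q$ is a copy of the path of rank $b$, with edges of level $q$. All later flips take place inside these paths. By induction on $i$, just before phase $q+i$ each subpath of rank $i-1$ still has the same vertices and the same ends, and begins with its only edge of level $q+i-1$. A block of phase $q+i$ thus corresponds to a subpath of rank $i$ that reads $r^1c^1\cdots c^2r^2$. The flip turns it into $r^1c^2\cdots c^1r^2$, which preserves both feasibility and the induction hypothesis. At the end, each edge of level $p$ is the first edge after the entrance of its unit. This proves Claim~\ref{cl:ham}.

\medskip
Next we construct potentials. Fix $s\in[p]$ and $\pi\in(0,\pi_s]$. Define
\[
\ell_i=t_i\quad(i<s),\qquad (D_i-1)\,\ell_i=D_i\,\ell_{i-1}+\pi\quad(s\leq i\leq p).
\]
This sequence is increasing, $\ell_i\leq t_i$ for all $i$, and $\ell_p\geq2^b\ell_q$.

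\begin{claim}\label{cl:pot}
There is a potential $y$ such that
\begin{itemize}
\item[\rm(a)] $y(e)=\ell_i$ for every edge $e$ of level $i\geq s-1$;
\item[\rm(b)] $y(e)=-\gamma t_{s-1}$ for every edge $e$ of level at most $s-2$;
\item[\rm(c)] $y(e)=-\pi$ for every bait $e$ of phase at least $s$;
\item[\rm(d)] every inherited edge has slack at least $\eta\ell_p/2$.
\end{itemize}
\end{claim}

Consider the linear form
\[
\varphi(z)=(1+\gamma)\,t_{s-1}\,z_{s-1}+\sum_{i=s}^p(\ell_i-\ell_{i-1})\,z_i ,
\]
where the first term is omitted if $s=1$. In each gadget, put
\[
y(r_z)=\kappa-\varphi(z),\qquad y(c_z)=t_{s-1}-\kappa+\varphi(z-f_{s-1}).
\]
The constant $\kappa$ is chosen so that $y(v_0)=\ell_p\,y^*(v_0)$ for one tail $v_0$ of the group. An edge $e=r_zc_{z+d}$ has $y(e)=t_{s-1}+\varphi(d-f_{s-1})$. Taking $d=f_i$ gives (a) and (b). A bait of phase $i\geq s$ has $d=f_{i-1}-(D_i-1)\mathbf e_i$, and so
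\[
y(e)=\ell_{i-1}-(D_i-1)(\ell_i-\ell_{i-1})=-\pi,
\]
which is (c).

The points of $B_p$ differ only in their first $q$ coordinates. The coefficients of $\varphi$ on these coordinates are nonnegative, and sum to at most $(2+\gamma)\ell_q$. By~\eqref{eq:b}, $\varphi$ varies on $B_p$ by at most $D(2+\gamma)\ell_q\leq\eta\ell_p/8$. Together with the choice of the groups, this gives
\[
|y(v)-\ell_p\,y^*(v)|\leq\eta\ell_p/4
\]
for every tail $v$. The same bound holds for heads, because $y(e)=\ell_p=\ell_p\,y^*(e)$ for $e\in M^*$. Hence an inherited edge $e$ satisfies
\[
y(e)\leq\ell_p\,y^*(e)+\eta\ell_p/2\leq\ell_p\,(\w^*(e)-\eta)+\eta\ell_p/2\leq T\w^*(e)-\eta\ell_p/2 .
\]
This proves (d), and Claim~\ref{cl:pot}.

\begin{claim}\label{cl:run}
Every run begins by selecting all baits, in the order of the schedule.
\end{claim}

Suppose that the agent has followed the schedule so far, and that the next bait $x$ belongs to phase $s$. Apply Claim~\ref{cl:pot} with $\pi=\pi_s$. All live edges have nonnegative slack. As $\ell_s=t_s$, the edges of levels $s-1$ and $s$ have slack zero. By Claim~\ref{cl:ham}, flipping the block of $x$ gives a plan consisting of $x$ and edges of these two levels.

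A live bait $e$ has score $\pi_s+(1+\gamma)\w(e)$. So $x$ is the unique live bait of minimum score, and its score is less than $\pi_s+\gamma-\theta$. By (a) and (b), every edge of any level has score at least $\gamma t_{s-1}$. By (d) and~\eqref{eq:b}, every inherited edge has score at least $\gamma\ell_q$. With $t=t_{\min\{s,q\}-1}\geq1$, both bounds are at least
\[
\gamma t=\pi_s+(\gamma-\theta)\,t\geq\pi_s+\gamma-\theta .
\]
By Lemma~\ref{lem:cert}, the agent selects $x$. This proves Claim~\ref{cl:run}.

\medskip
Once all baits are selected, the uncovered rows have last coordinate $1$, and the uncovered columns have last coordinate $2$. So the live edges are the edges of level $p$ and the inherited edges. In particular, every plan contains all dummies. By Claim~\ref{cl:ham}, the links, baits, and dummies form paths that cover all vertices and pair the vertices of $H^*$ exactly as $L^*$ does. Apart from the dummies, the remaining task is therefore the given instance with all weights multiplied by $T$. By Lemma~\ref{lem:forced}, every run costs at least $TC$.

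It remains to show that the new instance is $GW$-good. By~\eqref{eq:groups}, we have $|M|\leq\Lambda m\cdot2AW/m\leq AGW$. Take the potential constructed in Claim~\ref{cl:pot} for $s=1$ and $\pi=\theta/2$. The edges of $M$ have weight $1$ and slack $0$. The baits have slack at least $\theta/2\geq\eta$, and the inherited edges have slack at least $\eta\ell_p/2\geq\eta$. For $i\geq1$,
\[
(D_i-1)(t_i-\ell_i)=D_i(t_{i-1}-\ell_{i-1})+\pi_i-\theta/2\geq\theta/2,
\]
so the edges of level $i$ also have slack at least $\eta$.

Finally, $\ell_i+\pi=\frac{D_i}{D_i-1}(\ell_{i-1}+\pi)$, which gives $\ell_p\leq(1+\theta)\Lambda$. The form $\varphi$ varies on $B$ by at most $D\ell_p$, and $|y(v_0)|\leq\ell_pW$. Thus $|y(r_z)|\leq\ell_p(W+D)$. Since $y(c_z)=1-y(r_z)$, every vertex $v$ satisfies $|y(v)|\leq\ell_p(W+D+1)\leq GW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsp}]
Start with one edge of weight $1$, a parallel link, and potential $1/2$ at both vertices. This instance is $(D+1)$-good, and its run costs $1$. After $k$ applications of Lemma~\ref{lem:amp}, every run costs at least $T^k$, and there is a feasible solution with $N\leq A(D+1)G^k$ edges of weight~$1$. The corresponding TSP instance has $3N$ cities, and $\opt\leq3N$.

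For large $n$, take the largest $k$ with $3A(D+1)G^k\leq n$. The cost ratio is at least
\[
T^k/n=\Omega\big(n^{\log T/\log G-1}\big),
\]
where the hidden constant depends on the parameters but not on $n$. Recall that $b$ does not depend on $q$. Hence~\eqref{eq:T} gives
\[
\liminf_{q\to\infty}\frac{\log T}{\log G}\geq\frac{\log\frac{D+\theta}{D-1}}{\log\frac{D}{D-1}},
\]
and the right side tends to $1+\theta$ as $D\to\infty$. Given $\varepsilon>0$, we can therefore choose $\theta$, then $D$, and then $q$, so that the ratio is $\Omega(n^{\gamma-\varepsilon})$.

For the assignment problem, omit the links and let all perfect matchings be feasible. Order $M^*$ arbitrarily, and take the tails to be one side of the bipartite graph $H^*$. Every inherited edge then joins a row to a column, so the new graph is bipartite. Feasibility of the flips is now automatic, and the rest of the proof is unchanged.
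\end{proof}

\section{Metric problems}\label{sec:metric}

In this section the weights satisfy the triangle inequality. We put
\[
\delta=\frac{1-\beta}{1+\beta}=\frac{\gamma}{2+\gamma},\qquad \mu=\frac\delta5 .
\]

\begin{theorem}\label{thm:metric}
For all $\beta\in(0,1)$ and $n\geq3$, the worst-case cost ratio of metric TSP on at most $n$ cities is $\Theta(1+(1-\beta)\log n)$, with absolute constants. The lower bound holds for Euclidean instances whose cities lie on the boundary of a rectangle.
\end{theorem}

\subsection{Upper Bound}

In a metric space, earlier commitments can never make the remaining work much more expensive than the whole task.

\begin{lemma}\label{lem:completion}
In metric TSP, $R_i\leq\frac32\opt$ at every step of every run.
\end{lemma}

\begin{proof}
The selected edges form disjoint paths covering all cities, where a path may be a single city. Give each path two terminals located at its ends, and join them by a \emph{special} edge. Shortcutting an optimal tour gives a cycle of weight at most $\opt$ through all terminals. This cycle is the union of two perfect matchings. Duplicate the lighter one. With the special edges, we get a connected $4$-regular multigraph whose other edges weigh at most $\frac32\opt$. Take an Euler tour, and replace each stretch between consecutive special edges by a direct edge. These direct edges join the paths into a tour, so they form a plan of weight at most $\frac32\opt$.
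\end{proof}

By~\eqref{eq:sum}, the cost ratio is at most $\beta+\frac32(1-\beta)(1+\ln n)$. This is the upper bound of Theorem~\ref{thm:metric}.

\subsection{Lower Bound}

We first describe a process on the line. An \emph{interval tree} is a finite rooted tree of red and blue intervals, whose root is red. Each internal node $J$ is cut into three children. The \emph{middle} child has length $\mu|J|$, and the color opposite to that of $J$. The two \emph{side} children have length $(1-\mu)|J|/2$, and the color of $J$. The \emph{score} of an interval is
\[
\sigma(I)=\gamma|I|\ \text{ if $I$ is red},\qquad \sigma(I)=(2+\gamma)|I|\ \text{ if $I$ is blue}.
\]
A \emph{frontier} is a set of nodes that tiles the root. Its colors alternate, starting and ending with red. A member of a frontier is \emph{ready} if it is a middle child and both its siblings are in the frontier.

Let a frontier have $k\geq2$ red intervals $[u_1,v_1],\dots,[u_k,v_k]$, from left to right, of total length $R$. We consider perfect matchings $P$ of their $2k$ endpoints. For $e\in P$, the \emph{line value} of $(P,e)$ is the length of $P$ plus $\gamma$ times the length of $e$, both measured on the line. The \emph{red matching} is $\{u_iv_i:i\in[k]\}$. For a red member $I$ of the frontier, let $P_I$ be the red matching. For a blue member $I=[v_i,u_{i+1}]$, obtain $P_I$ from the red matching by replacing $u_iv_i$ and $u_{i+1}v_{i+1}$ by $v_iu_{i+1}$ and $u_iv_{i+1}$. In both cases $P_I$ contains the edge $e_I$ joining the ends of $I$, and $(P_I,e_I)$ has line value $R+\sigma(I)$.

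\begin{lemma}\label{lem:line}
Let $\sigma_0$ be the minimum score in a frontier with $k\geq2$. Every member of score $\sigma_0$ is ready. Moreover, $(P,e)$ has line value at least $R+2\sigma_0$, unless $e=e_I$ for a ready interval $I$.
\end{lemma}

\begin{proof}
The middle child of $J$ has score at most $\sigma(J)/5$. The side children have scores between $2\sigma(J)/5$ and $\sigma(J)/2$. In particular, scores decrease down the tree.

Let $I$ be a member that is not ready. If $I$ is a side child, then its middle sibling has score at most $\sigma(I)/2$. If $I$ is a middle child, then one of its siblings is subdivided by the frontier. The middle child of that sibling has the color of $I$ and at most half its length, so it has score at most $\sigma(I)/2$. In both cases, the interval just found or one of its descendants is in the frontier. Hence $\sigma(I)\geq2\sigma_0$, which proves the first assertion.

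By parity, a perfect matching passes over every red member at least once, and over every blue member an even number of times. So the line value of $(P,e)$ is at least $R$ plus the total score of the members spanned by $e$. This total is at least $2\sigma_0$ if $e$ spans two or more members, or one member that is not ready.
\end{proof}

Selecting $e_I$ for a ready interval $I$ removes its two endpoints. This amounts to replacing $I$ and its siblings by their parent. An agent following this process pays for the middle child of every internal node, and so it covers a typical point of the line many times. We now realize the process with tours in the plane.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:metric}]
Let $m\geq\mu^{-3}$ be an integer. Take the interval tree with root $[0,m^3]$ in which a node is cut exactly when its length exceeds $m^2$. All nodes are longer than $\mu m^2>8$, so there are at most $m/\mu$ leaves.

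Give each blue node a \emph{label} in $\{0,1\}$. A blue middle child has label $1$. The left child of a blue node inherits its label, and the right child has label $0$. Thus the label of an internal blue node is the sum of the labels of its side children. Next, give each red leaf a sign, so that consecutive red leaves have different signs exactly when the blue leaf between them has label $1$.

\paragraph{The cities.}
Start with the points of $\{-1,0,\dots,m^3+1\}\times\{0,1\}$. For each red leaf $[u,v]$, let $j=1$ if it is positive, and $j=0$ otherwise. Delete the points $(x,j)$ with $\lfloor u\rfloor<x<\lfloor v\rfloor$, and identify $u$ and $v$ with the points $(\lfloor u\rfloor,j)$ and $(\lfloor v\rfloor,j)$. The remaining points are the cities, and there are at most $3m^3$ of them. For two endpoints, the Euclidean distance and the distance on the line differ by at most $2$.

Every tour visits the four corners of the rectangle. Hence the tour along the boundary is the unique optimal tour, and $\opt=2m^3+6\leq3m^3$. Its edges are unit edges, and one longer edge for each red leaf. All distances are at least $1$. So the agent begins by selecting exactly the unit edges of this tour: while one of them remains, it minimizes both terms of the value by doing so.

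\paragraph{The invariant.}
We show that from then on, before each step, the state of the agent is described by a frontier in the following sense. The selected edges and the red matching are disjoint, and together form a tour. Moreover, the red intervals of the frontier can be given signs such that
\begin{itemize}
\item[(i)] this tour traverses the positive red edges from left to right, and then the negative ones from right to left, where this refers both to their order and to their direction;
\item[(ii)] consecutive red intervals have different signs exactly when the blue interval between them has label $1$.
\end{itemize}
Initially this holds for the frontier of the leaves. Suppose that it holds for a frontier with $k\geq2$ red intervals, and let $I$ be ready. We check that $P_I$ is a plan, and that selecting $e_I$ preserves the invariant.

If $I$ is red, then $P_I$ is the red matching, and we keep the tour and the remaining signs. Condition (ii) holds for the parent of $I$, because its label is the sum of the labels of its side children.

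If $I=[v_i,u_{i+1}]$ is blue, then its label is $1$. Reversing the tour and all signs if necessary, we may assume that $[u_i,v_i]$ is positive and $[u_{i+1},v_{i+1}]$ is negative. The tour reads
\[
u_i,\ v_i,\ \Pi,\ v_{i+1},\ u_{i+1},\ \Pi',
\]
where $\Pi$ contains the red edges to the right of $v_{i+1}$, and $\Pi'$ contains those to the left of $u_i$. Replacing the red matching by $P_I$ gives
\[
u_i,\ v_{i+1},\ \Pi\text{ reversed},\ v_i,\ u_{i+1},\ \Pi',
\]
which is again a tour. It satisfies (i) if we make $[u_i,v_{i+1}]$ positive and change all signs to its right. This also preserves (ii).

It remains to see that the agent does select $e_I$ for some ready $I$. Every plan is a perfect matching of the $2k$ endpoints. The value of an option differs from its line value by at most $2k+2\gamma$. We have $\sigma_0\geq\gamma\mu m^2$. Using $\gamma\geq10\mu$ and $m\geq\mu^{-3}$, we get
\[
\sigma_0/2\geq5\mu^2m^2\geq5m/\mu>4k,\qquad\text{and also}\qquad \sigma_0/2>4\gamma .
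\]
So the error is less than $\sigma_0/2$. By Lemma~\ref{lem:line}, a member of minimum score is ready, and thus gives an option of line value $R+\sigma_0$. By the same lemma, every option whose action is not of the required form has line value at least $R+2\sigma_0$, and is not chosen. This proves the invariant.

\paragraph{The cost.}
The process continues until the frontier consists of the root. For each internal node $J$, the agent therefore selects an edge of length at least $\mu|J|-2\geq\mu|J|/2$.

The internal nodes in the subtree of a node $J$ have total length at least $|J|\log_3(|J|/m^2)$. Indeed, this is trivial for a leaf. If $J$ has children $J_1,J_2,J_3$, then induction and convexity give a total of at least
\[
|J|+\sum_{i=1}^3|J_i|\log_3\frac{|J_i|}{m^2}\geq|J|+|J|\log_3\frac{|J|}{3m^2}=|J|\log_3\frac{|J|}{m^2}.
\]
Hence the agent pays at least $\frac\mu2m^3\log_3m$, and the cost ratio is at least $\frac\mu6\log_3m$.

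Given $n$, let $m=\lfloor(n/3)^{1/3}\rfloor$. If $m\geq\mu^{-3}$, we obtain the ratio $\Omega(\mu\log n)$. Otherwise $\mu\log n=O(\mu\log(1/\mu))=O(1)$. Since every cost ratio is at least $1$, and $\mu\geq(1-\beta)/10$, the bound $\Omega(1+(1-\beta)\log n)$ holds in both cases.
\end{proof}

\subsection{Perfect Matchings}

For perfect matchings the cost of the remaining work can grow, even in a metric space. The same tools then give polynomial bounds.

\begin{theorem}\label{thm:matching}
For all $\beta\in(0,1)$ and $n\geq1$, the worst-case cost ratio of minimum-weight perfect matching in metric spaces with at most $2n$ points lies between $(n/2)^{\delta/5}$ and $3n^\delta$. The lower bound holds on the line.
\end{theorem}

\begin{proof}
For the upper bound, suppose that there are $2n$ points, and let $x_i=uv$. If a cheapest plan does not contain $uv$, then it contains edges $uu'$ and $vv'$, which we can replace by $u'v'$ once $uv$ is selected. So in all cases $R_{i+1}\leq R_i+\w(x_i)$. Substituting this into~\eqref{eq:step} gives $(2+\gamma)(R_{i+1}-R_i)\leq\gamma R_i/a_i$, that is, $R_{i+1}\leq(1+\delta/a_i)R_i$. As $a_i=n-i+1$, it follows that $R_i\leq(n/a_i)^\delta\opt$. By~\eqref{eq:sum}, the cost ratio is at most
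\[
\beta+(1-\beta)\,n^\delta\sum_{r\geq1}r^{-1-\delta}\leq\beta+(1-\beta)(1+1/\delta)\,n^\delta=\beta+2n^\delta .
\]

For the lower bound, let $h=\lfloor\log_2n\rfloor$. Take the interval tree with root $[0,1]$ in which exactly the red nodes of depth less than $h$ are cut. The points are the ends of the $2^h$ red leaves, so $\opt\leq(1-\mu)^h$. All perfect matchings are feasible, and values coincide with line values. By Lemma~\ref{lem:line}, the agent joins the ends of ready intervals until only the root remains. Its last edge has length $1$. The cost ratio is thus at least $(1-\mu)^{-h}\geq2^{\mu h}\geq(n/2)^\mu$.
\end{proof}

\section{Conclusion}

When actions are irrevocable, the worst-case cost of present bias is governed by the number of actions that could be performed next. With full freedom to reorder, it is polynomial with exponent $1/\beta-1$, and TSP and the assignment problem attain this exponent. The triangle inequality makes the loss for TSP logarithmic, but for no $\beta<1$ does it make it bounded.

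Several questions remain. We do not know whether the term $o(1)$ in Theorem~\ref{thm:tsp} can be removed. Theorem~\ref{thm:matching} determines the exponent for metric matching only up to a constant factor, and an exact answer would extend the theorem of Reingold and Tarjan to all degrees of bias. It would also be interesting to analyze asymmetric TSP with the triangle inequality, and a salesman in a metric space who must select the legs in the order in which they are traveled.

\end{document}
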